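# Depth Does Not Replace Head Dimension: Lower Bounds for Transformers via Exchangeability

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers divide attention among many heads whose keys have a dimension $r$ far below the token dimension $d$. One layer of such heads is much weaker than a single head of dimension $d$, but a second layer closes the gap on very short contexts. Amsel, Yehudai, and Bruna conjectured that depth does not close it on long contexts. This raises three questions: (a) Can attention layers with arbitrary weights make up for narrow heads? (b) Can feedforward networks do so? (c) What does it cost to replace a wide head exactly?

We answer them by viewing a long context as a sample from a latent distribution. A head then sees only the law of its key and the conditional mean of its value given its key.

- For (a), we prove that an attention-only transformer needs $2^{\Omega(d)}$ heads to approximate one full-rank head to constant accuracy at all lengths, even when $r=0.99d$. Its depth, width, and weights are unrestricted.
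- For (b), we prove that nearest neighbor search among $N$ random points requires a width linear in $N$, up to a factor that does not depend on $N$, for $N$ as large as $e^{d/16}$. This allows arbitrary Lipschitz feedforward networks, with bounded queries, keys, and values.
- For (c), we prove that exact computation at length $L$ with smooth feedforward networks costs a total value dimension of $\Theta(L^{d-r})$. One layer attains this order, and no depth improves it.

## 1 Introduction

The head dimension is a basic design choice in transformers. Amsel et al. (2024) study it through nearest neighbor search, where a source vector must retrieve the closest token in a context. One full-rank head solves this task at every context length. They prove that one layer of low-rank heads is inefficient, and that two layers are efficient when the context has two tokens. They conjecture that no fixed low-rank transformer handles all lengths. We divide the problem into three questions.

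(a) Can attention layers with arbitrary weights make up for narrow heads? Later keys depend on the whole context, and large weights can amplify arbitrarily small signals. Hence neither a one-layer argument nor a count of bits applies.

(b) Can feedforward networks do so? They make keys nonlinear, so a narrow key no longer ignores a fixed subspace.

(c) What does it cost to replace a wide head exactly? If the size must grow with the length, we want the rate of growth and its dependence on depth.

Our starting point is the idea of Zhang et al. (2022) that exchangeable tokens are samples from a latent variable model, and that attention on a long context is governed by the conditional mean of the value given the key. They use this idea to explain what attention infers. We use it to find what attention misses. We run the transformer on one latent distribution and freeze all of its key and value maps. We then change the distribution while preserving every key law and every conditional mean. No layer notices the change. Since these constraints are linear in the distribution, depth only adds to their number.

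- For (a), we freeze the transformer on Gaussian noise, where every layer is affine. We construct a mixture of clusters on which the transformer behaves exactly as it does on noise, while a full-rank head detects the clusters (Theorem 4.2).
- For (b), we bound the metric entropy of all that the heads can report about the latent distribution. It is too small to describe a nearest neighbor map (Theorem 4.4).
- For (c), we freeze the transformer on a point mass. Roots of unity let a context of finite length act as an infinitesimal change of the latent distribution (Theorem 5.1).

**Contribution:** To our knowledge, these are the first separations between head dimensions that hold at every depth. The bound in (a) is exponential at constant accuracy, and it needs no assumption on weights or precision. The bound in (b) concerns the target of the conjecture itself. The bound in (c) covers every $r<d$ and is sharp.

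**Discussion:** The conjecture leaves the input law, the accuracy, and the admissible maps open, and it cannot hold under every reading. If every token $x$ can copy the source $y$ and form $x\cdot y$, then a scalar key performs the retrieval. We therefore prove three precise forms of it, all for softmax attention without positional encodings on the context. Theorem 4.2 uses Gaussian tokens and the softmax version of the target. Its hard distribution depends on the transformer, and it does not bound the length at which the failure appears. We do not cover approximation by transformers that have both nonlinear feedforward networks on the context and unbounded weights.

### Related Works

**Head Dimension.** Bhojanapalli et al. (2020) identify a low-rank bottleneck in the attention matrix. The closest work is Amsel et al. (2024), whose lower bounds concern one layer. For nearest neighbor search, their bounds are exponential at accuracy of order $1/d$ and polynomial at constant accuracy. They also give an exponential bound for a modified target under a restriction on the weights. Their bounds already hold for short contexts, whereas ours use long ones.

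**Lower Bounds for Transformers.** Sanford et al. (2023) use communication complexity for one layer, and Chen et al. (2024) treat multilayer decoders of bounded precision. Our answer to (b) combines the polynomial approximation of attention, as in Alman and Song (2023), with a compression argument in the spirit of Haris and Onak (2025). Our answer to (c) is related to Zweig and Bruna (2022), who separate sum pooling from pairwise interactions by a rank argument on power sums.

**Attention on Distributions.** Vuckovic et al. (2020) and Sander et al. (2022) treat attention as a map on measures. Furuya et al. (2025) prove universality in this setting when the size is unrestricted. The fact that attention is affine on Gaussian measures appears in Castin et al. (2025).

**Tomography and Ridge Functions.** Finitely many projections do not determine a density (Smith et al., 1977). We need an exact example that is also far from Gaussian. Our construction uses the polynomial kernels of Newman and Shapiro (1964), see also Fang and Fawzi (2021), and a dimension count familiar from ridge approximation (Maiorov, 1999). Statistical query lower bounds (Diakonikolas et al., 2017) also hide structure behind a Gaussian, but only up to a positive tolerance.

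## 2 Preliminary

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\omega$ for the uniform law on $\mathbb S^{d-1}$, and $\gamma=N(0,I/d)$. The orthogonal projection onto a subspace $E$ is $P_E$, and $[L]=\{1,\dots,L\}$.

**Transformer.** The input is a context $X=(x^1,\dots,x^L)$ and a source $y$, all in $\mathbb R^d$. Position $\ell\in[L]$ starts from the state $h_0^\ell=e(x^\ell)$. The source has position $0$ and starts from $h_0^0=\bar e(y)$. States may have any finite dimension.

Layer $t\in\{0,\dots,T-1\}$ has a finite set $H_t$ of heads. A head $s$ has query and key maps $q_s,k_s$ into $\mathbb R^r$ and a value map $v_s$ into $\mathbb R^{w_s}$, where $r,w_s\ge1$. The layer computes
$$
o_s^\ell=\frac{\sum_j e^{q_s(h_t^\ell)\cdot k_s(h_t^j)}\,v_s(h_t^j)}{\sum_j e^{q_s(h_t^\ell)\cdot k_s(h_t^j)}},\qquad h_{t+1}^\ell=g_t\bigl(h_t^\ell,(o_s^\ell)_{s\in H_t}\bigr).\tag{2.1}
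$$
The source may use its own maps $\bar q_s,\bar g_t$ in place of $q_s,g_t$. All maps are continuous, and the output is $f(X,y)=h_T^0\in\mathbb R^d$. We write $S$ for the number of heads in all layers and $W=\sum_sw_s$ for the total value dimension.

In the *cross convention*, the sums in (2.1) run over $j\in[L]$. In §3 and §4, they may also include the source $j=0$ or omit the term $j=\ell$.

The transformer is *attention-only* if $e,q_s,k_s,v_s,g_t$ are affine. This includes skip connections, biases, and arbitrary mixing of heads. The maps $\bar e,\bar q_s,\bar g_t$ remain arbitrary, so the source may use feedforward networks in every layer.

**Targets.** The full-rank head and the nearest neighbor map are
$$
\mathtt{attn}_\beta(X,y)=\frac{\sum_\ell e^{\beta x^\ell\cdot y}x^\ell}{\sum_\ell e^{\beta x^\ell\cdot y}},\qquad \mathtt{nn}(X,y)=\operatorname*{argmin}_{x\in X}\|x-y\|,
$$
where $\beta>0$. The first is an attention-only transformer with $S=1$ and $r=d$. For unit vectors without ties, it tends to the second as $\beta\to\infty$.

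## 3 Long Contexts via Latent Variable Model

**From Contexts to Latent Distributions.** By de Finetti's theorem, infinitely exchangeable tokens are independent samples from a random law $z$. We define the transformer on such a law, starting from $h_0^z=e$ and $\bar h_0^z=\bar e$. For $s\in H_t$, let
$$
K_s^z=k_s\circ h_t^z,\qquad V_s^z=v_s\circ h_t^z,\qquad R_s^z(q)=\frac{\int e^{q\cdot K_s^z}\,V_s^z\,dz}{\int e^{q\cdot K_s^z}\,dz}.\tag{3.1}
$$
We call $R_s^z$ the *response* of head $s$. The next state is
$$
h_{t+1}^z(x)=g_t\Bigl(h_t^z(x),\bigl(R_s^z(q_s(h_t^z(x)))\bigr)_{s\in H_t}\Bigr).\tag{3.2}
$$
We define $\bar h_{t+1}^z(y)$ in the same way from $\bar q_s,\bar g_t$, and set $f^z=\bar h_T^z$.

**Proposition 3.1 (Long-Context Limit).** Suppose that $e,q_s,k_s,v_s,g_t$ grow at most linearly. Let $X_n$ be contexts whose lengths tend to infinity and whose empirical laws $z_n$ converge weakly to $z$. Suppose that $\sup_n\int e^{c\|x\|^2}dz_n<\infty$ for some $c>0$. Then $f^z$ is well defined, and $f(X_n,y)\to f^z(y)$ for every $y$.

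*Proof.* The proof is in §A.1. ∎

**From Conditional Means to Indistinguishability.** The hypothesis of the next lemma involves only the maps frozen at $z$. This is what removes the difficulty of depth.

**Lemma 3.2 (Freezing).** Suppose that $f^z$ is well defined. Suppose that, for every head $s$, the law of $K_s^z(x)$ and the conditional mean $\mathbb E[V_s^z(x)\mid K_s^z(x)]$ are the same under $x\sim z'$ as under $x\sim z$. Then $f^{z'}=f^z$ whenever the integrals defining $f^{z'}$ converge.

**Lemma 3.3 (Gaussian Contexts).** For an attention-only transformer, all maps $K_s^\gamma$ and $V_s^\gamma$ are affine.

*Proof.* Both lemmas are proved in §A.2. ∎

## 4 Approximation Lower Bound Analysis

### 4.1 Attention-Only Transformers with Arbitrary Weights

Throughout this subsection, $d\ge5$, $r\le d-2$, and $\tau$ is a positive integer. We define
$$
M=S\,d\binom{4\tau d+r}{r}.
$$

**Invisible Clusters.** By Lemma 3.3, each key on Gaussian noise depends on one subspace of dimension $r$. The next proposition hides $M$ clusters of directions from all these subspaces at once.

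**Proposition 4.1 (Invisible Clusters).** Let $E_1,\dots,E_S\subset\mathbb R^d$ be subspaces of dimension $r$. There is a random law $z$ with $\mathbb Ez=\gamma$ that almost surely has the following properties.

(i) For every $s$ and $x\sim z$, the vector $P_{E_s}x$ has the same law as under $\gamma$, and $\mathbb E[x\mid P_{E_s}x]=P_{E_s}x$.

(ii) $z$ is the law of $\rho u'$, where $\rho$ is distributed as the norm of a sample from $\gamma$ and is independent of a pair $(u,u')$ of unit vectors. The vector $u$ takes at most $M$ values, and $\mathbb E\|u-u'\|^2\le\tau^{-2}$.

*Proof.* The proof is in §B.2. ∎

**Theorem 4.2 (Exponential Separation at Every Depth).** Let $f$ be an attention-only transformer with $M\le(\tau/17)^{d-1}$. There is a random pair $(z,y)$ for which the following holds. Given $(z,y)$, draw $x^1,x^2,\dots$ independently from $z$, and let $X_L=(x^1,\dots,x^L)$. Then each token has the law $\gamma$, the source has the law $\omega$, and
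$$
\liminf_{L\to\infty}\mathbb E\bigl\|f(X_L,y)-\mathtt{attn}_{\tau d}(X_L,y)\bigr\|^2\ge\frac1{2\tau^2}.
$$
The condition on $M$ holds whenever $S\le320^{-d}\,\tau^{d-1-r}$.

*Proof.* The proof is in §B.3. ∎

If $r+1\le(1-\delta)d$, then $\tau=\lceil640^{1/\delta}\rceil$ shows that $2^d$ heads leave an error bounded below in terms of $\delta$ alone. If $r=o(d)$, then $\tau=18$ already gives an exponential bound. The proof shows that $f(X_L,y)$ converges to a function of $y$ alone. In other words, the transformer learns nothing about the latent variable.

### 4.2 Transformers with Feedforward Networks

We now allow nonlinear maps at all positions and turn to nearest neighbor search on the sphere.

**Assumption 4.3 (Bounded Attention).** There are $B\ge1$ and $\Lambda\ge\max\{2,B\}$ such that all queries, keys, and values have norm at most $B$, and all maps are $\Lambda$-Lipschitz. For $g_t$ and $\bar g_t$, we use the maximum of the norms of the arguments.

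**Theorem 4.4 (Nearest Neighbor Search).** There is an absolute constant $C$ for which the following holds. Under Assumption 4.3, let $m=\lceil C(B^2+T\log\Lambda)\rceil$, and suppose that
$$
C\,W\,m\binom{m+r}{r}\le N\le e^{d/16}.
$$
Draw $y$ and $X=(x^1,\dots,x^N)$ independently from $\omega$, and let $X^{(n)}$ list each point of $X$ exactly $n$ times. Then
$$
\liminf_{n\to\infty}\mathbb E\bigl\|f(X^{(n)},y)-\mathtt{nn}(X,y)\bigr\|^2>\frac12.
$$
In the cross convention, the bound holds already for $n=1$. In contrast, $\mathtt{attn}_{d^3}$ has mean squared error $O(1/d)$ for all these $N$ and all $n$.

*Proof.* The proof is in §C. ∎

For comparison, the constant output $0$ has error $1$. If $W,T,B$, and $\log\Lambda$ are polynomial in $d$, then error at most $1/2$ on all these contexts forces $r=\Omega(d/\log d)$.

## 5 From Approximation to Exact Computation

We finally fix the length and remove all bounds on the weights. A transformer is *smooth* if all its maps are $C^\infty$, which permits GELU networks and regularized layer normalization. We use the cross convention, since at a fixed length the tokens could otherwise copy the source.

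**Theorem 5.1 (Exact Cost of Narrow Heads).** Let $r<d$ and $L\ge1$. If a smooth transformer equals $\mathtt{attn}_\beta$ whenever the $L$ tokens and the source lie in the unit ball, then
$$
W\ge\frac{\binom{L+d}{d}-1}{2\binom{L+r}{r}}.
$$
Conversely, such a transformer exists with one layer, two heads, and $W=(d-r)L+(d+1)L^{d-r}$.

*Proof.* The proof is in §D. ∎

For fixed $d$, the least total value dimension is thus $\Theta(L^{d-r})$. In particular, no fixed smooth transformer with $r<d$ computes a full-rank head at all lengths.

## 6 Conclusion

A head reports only the law of its key and a conditional mean, and freezing shows that this restriction survives composition. It yields an exponential lower bound for attention-only transformers, a lower bound for nearest neighbor search with feedforward networks, and the exact cost of narrow heads. Approximation with both nonlinear feedforward networks and unbounded weights remains open, as does the effect of positional encodings on Theorems 4.2 and 5.1.

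## A Latent Variable Model

### A.1 Proof of Proposition 3.1

Constants in this proof may depend on the transformer, on $y$, and on the moment bound, but not on $n$.

**Growth of a Response.** Let $\pi$ be a law with $\int e^{c\|x\|^2}d\pi\le C$, and suppose that $\|K(x)\|,\|V(x)\|\le C(1+\|x\|)$. Let $\pi_q\propto e^{q\cdot K}\pi$ and $a=\int\|x\|\,d\pi_q$. Jensen's inequality gives
$$
\mathrm{KL}(\pi_q\|\pi)\le\int q\cdot K\,d\pi_q-\int q\cdot K\,d\pi\le C'\|q\|(1+a).
$$
The variational formula for relative entropy gives $ca^2\le\mathrm{KL}(\pi_q\|\pi)+\log C$. Solving for $a$, we obtain
$$
\Bigl\|\int V\,d\pi_q\Bigr\|\le C''(1+\|q\|).\tag{A.1}
$$
The moment bound passes to $z$ by weak convergence. By (A.1), dominated convergence, and induction, every $h_t^z$ is well defined, continuous, and of at most linear growth.

**Induction over Layers.** We claim the following for the states on the input $(X_n,y)$.

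1. $\|h_t^\ell\|\le C(1+\|x^\ell\|)$ for all $\ell\ge1$.
2. For each $\varrho>0$, the maximum of $\|h_t^\ell-h_t^z(x^\ell)\|$ over tokens with $\|x^\ell\|\le\varrho$ tends to zero.
3. $h_t^0\to\bar h_t^z(y)$.

These hold at $t=0$. Suppose that they hold at $t$, and let $L$ be the length of $X_n$. Uniformly for $q$ in bounded sets,
$$
\frac1L\sum_{j=1}^Le^{q\cdot k_s(h_t^j)}\bigl(1,v_s(h_t^j)\bigr)\to\int e^{q\cdot K_s^z}(1,V_s^z)\,dz.
$$
Indeed, by claim 1 and the moment bound, tokens of norm above $\varrho$ contribute at most $Ce^{-c\varrho^2/2}$. For the other tokens, we use claim 2, weak convergence with a continuous cutoff, and equicontinuity in $q$.

Adding the source, or omitting one token of bounded norm, changes this average by $O(1/L)$. Taking ratios proves claims 2 and 3 at $t+1$.

For claim 1, apply (A.1) to the empirical law of the tokens that position $\ell$ sees. Including the source takes a convex combination with its value, which is bounded by claim 3. Linear growth of $q_s$ and $g_t$ completes the induction. Claim 3 at $t=T$ is the proposition. ∎

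### A.2 Proofs of Lemmas 3.2 and 3.3

For Lemma 3.2, suppose that $h_t^{z'}=h_t^z$ and $\bar h_t^{z'}=\bar h_t^z$, which holds at $t=0$. Then the key and value maps $K,V$ of each head in layer $t$ agree. Since
$$
\mathbb E[e^{q\cdot K}V]=\mathbb E\bigl[e^{q\cdot K}\,\mathbb E[V\mid K]\bigr],
$$
the responses agree at every $q$. By (3.2), so do the next states.

For Lemma 3.3, suppose that $h_t^\gamma$ is affine. Write $K_s^\gamma(x)=Ax+a$ and $V_s^\gamma(x)=A'x+a'$. Tilting $\gamma$ by $e^{q\cdot Ax}$ gives $N(A^\top q/d,I/d)$, so $R_s^\gamma(q)=A'A^\top q/d+a'$. Hence $h_{t+1}^\gamma$ is affine. ∎

## B Attention-Only Transformers

### B.1 A Localized Polynomial Kernel

**Lemma B.1 (Polynomial Kernel).** There is a polynomial $\kappa\ge0$ of degree at most $4\tau d$ such that, for every unit vector $u$,
$$
\int\kappa(u\cdot u')\,\omega(du')=1,\qquad\int\|u-u'\|^2\kappa(u\cdot u')\,\omega(du')\le\tau^{-2}.
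$$

*Proof.* Let $p_j$ be the orthonormal Gegenbauer polynomials for $\xi=u\cdot u'$ with $u'\sim\omega$. They satisfy $\xi p_j=a_{j+1}p_{j+1}+a_jp_{j-1}$, where $a_j>0$ and
$$
4a_j^2=\frac{(2j+d-3)^2-(d-3)^2}{(2j+d-3)^2-1}.
$$
Let $n=\tau d$. For $j\ge n$, we have $2a_j\ge1-d^2/(4n^2)$.

Set $c_i=\sqrt{2/n}\,\sin(\pi i/n)$ and $\kappa=(\sum_{i=1}^{n-1}c_ip_{n+i})^2$. We have $\sum c_i^2=1$ and $\sum c_ic_{i+1}=\cos(\pi/n)$. Therefore $\mathbb E\kappa(\xi)=1$ and
$$
\mathbb E[\xi\kappa(\xi)]\ge\Bigl(1-\frac{d^2}{4n^2}\Bigr)\cos\frac\pi n\ge1-\frac{d^2/4+\pi^2/2}{n^2}\ge1-\frac1{2\tau^2},
$$
where the last step uses $d\ge5$. The lemma follows from $\|u-u'\|^2=2-2\xi$. ∎

### B.2 Proof of Proposition 4.1

For a law $\sigma$ on the sphere, draw $u\sim\sigma$ and then $u'\sim\kappa(u\cdot u')\,\omega(du')$. Let $z_\sigma$ be the law of $\rho u'$, where $\rho$ is independent and distributed as in (ii). The map $\sigma\mapsto z_\sigma$ is linear, and $z_\omega=\gamma$. Let $m=4\tau d$.

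**Reduction to Finitely Many Constraints.** Fix $E=E_s$, and write $u=a+b$ with $a\in E$ and $b\in E^\perp$. Let $\mathcal V_s$ be the span of the functions $p(a)$ and $p(a)(w\cdot b)$, where $\deg p\le m$ and $w\in E^\perp$. Its dimension is at most $d\binom{m+r}{r}$.

We claim that, for bounded measurable $\psi$, every coordinate of
$$
u\mapsto\int\kappa(u\cdot u')\,\psi(P_Eu')\,(1,u')\,\omega(du')\tag{B.1}
$$
lies in $\mathcal V_s$. Write $u'=a'+b'$ in the same way, and expand $\kappa$ into terms $(a\cdot a')^i(b\cdot b')^j$ with $i+j\le m$. Given $a'$, the vector $b'$ is uniform on a sphere in $E^\perp$. Hence:

- The average of $(b\cdot b')^j$ vanishes for odd $j$ and is a multiple of $\|b\|^j$ for even $j$.
- The average of $(b\cdot b')^jb'$ vanishes for even $j$ and is a multiple of $\|b\|^{j-1}b$ for odd $j$.

The multiples depend only on $j$ and $a'$. Substituting $\|b\|^2=1-\|a\|^2$ and integrating over $a'$ proves the claim.

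Let $\mathcal V=\sum_s\mathcal V_s$. It contains the constants and has dimension at most $M$. Let $\mathcal C$ be the set of laws $\sigma$ on the sphere whose integrals agree with those of $\omega$ on $\mathcal V$.

For bounded measurable $\varphi$, averaging $\varphi(\rho P_Eu')(1,\rho u')$ over $\rho$ gives $(\psi_0(P_Eu'),\psi_1(P_Eu')u')$ with bounded $\psi_0,\psi_1$. By the claim, every $\sigma\in\mathcal C$ satisfies
$$
\int\varphi(P_Ex)(1,x)\,dz_\sigma=\int\varphi(P_Ex)(1,x)\,d\gamma.
$$
This is property (i).

**Extreme Points.** Suppose that the support of $\sigma\in\mathcal C$ has more than $M$ points. Choose $M+1$ disjoint sets of positive mass. Some nonzero combination $\chi$ of their indicators is orthogonal to $\mathcal V$ in $L^2(\sigma)$, and we may scale it so that $|\chi|\le1$. Then $(1\pm\chi)\sigma\in\mathcal C$, so $\sigma$ is not extreme.

Thus every extreme point has at most $M$ atoms. The set $\mathcal C$ is convex, weakly compact, and metrizable, and it contains $\omega$. Lemma E.1 gives a random extreme point $\sigma$ with $\mathbb E\sigma=\omega$. Then $z=z_\sigma$ has mean $\gamma$, and it satisfies (ii) by Lemma B.1. ∎

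### B.3 Proof of Theorem 4.2

Let $\beta=\tau d$. By Lemma 3.3, each $K_s^\gamma(x)$ is a function of $P_{E_s}x$ for some subspace $E_s$ of dimension $r$, and each $V_s^\gamma$ is affine. Take $z$ from Proposition 4.1. Property (i), the tower rule, and Lemma 3.2 give $f^z=f^\gamma$ almost surely.

**The Source.** Given $z$, draw $y$ with the following density with respect to $\omega$:
$$
p_z(y)=e^{-\beta^2/(2d)}\int e^{\beta x\cdot y}\,z(dx).
$$
It integrates to one because $\int e^{\beta x\cdot y}\omega(dy)$ depends only on $\|x\|$, which has the same law under $z$ and $\gamma$. Since $\mathbb Ez=\gamma$, we have $\mathbb Ep_z=1$. So the marginals of the tokens and the source are as stated.

Let $A_z(y)=\int xe^{\beta x\cdot y}dz\big/\int e^{\beta x\cdot y}dz$. As $\int e^{d\|x\|^2/4}dz<\infty$, the strong law and Proposition 3.1 give, almost surely,
$$
f(X_L,y)\to f^\gamma(y),\qquad\mathtt{attn}_\beta(X_L,y)\to A_z(y).
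$$
Moreover,
$$
\mathbb E[A_z(y)\mid y]=e^{-\beta^2/(2d)}\int xe^{\beta x\cdot y}d\gamma=\tau y.
$$
The conditional mean minimizes squared error among functions of $y$. By Fatou's lemma, the limit inferior in the theorem is therefore at least $\mathbb E\|A_z(y)-\tau y\|^2$.

The spherical gradient of $\log p_z$ is $\beta$ times the component of $A_z(y)$ orthogonal to $y$. Lemma E.2 now gives
$$
\mathbb E\|A_z(y)-\tau y\|^2\ge\frac{2(d-1)}{\beta^2}\,\mathbb E\int p_z\log p_z\,d\omega.\tag{B.2}
$$

**The Entropy of the Source.** Fix $z$. Take $(u,u',\rho)$ from property (ii) and an independent $y\sim\omega$, and reweight their joint law by $e^{\beta\rho u'\cdot y-\beta^2/(2d)}$. Under the new law, $y$ has the density $p_z$. By rotation invariance, the law of $(u,u')$ is unchanged, and the law of $u'\cdot y$ does not depend on the law of $u'$.

We may thus compute the law of $u'\cdot y$ with $u'$ uniform. In that case, $x=\rho u'$ has the conditional law $N(\tau y,I/d)$ given $y$. Since $\|u'-y\|\le2\|x-\tau y\|/\tau$, we obtain $\mathbb E\|u'-y\|^2\le4/\tau^2$. With property (ii), this gives $\mathbb E\|u-y\|^2\le9/\tau^2$.

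Let $G$ be the set of unit vectors within distance $6/\tau$ of a possible value of $u$. Markov's inequality gives $\int_Gp_z\,d\omega\ge3/4$. The hypothesis on $M$ forces $\tau\ge17$, and a cap of Euclidean radius $\theta\le1$ has measure at most $\theta^{d-1}$. Hence
$$
\omega(G)\le M(6/\tau)^{d-1}\le e^{-(d-1)}.
$$
Applying the data processing inequality to the indicator of $G$, we obtain
$$
\int p_z\log p_z\,d\omega\ge\tfrac34(d-1)-\log2\ge\tfrac12(d-1).
$$
So the right-hand side of (B.2) is at least $(1-1/d)^2/\tau^2\ge1/(2\tau^2)$.

**The Number of Heads.** We have $\binom{4\tau d+r}{r}\le(5\tau)^r(ed/r)^r\le(5e)^d\tau^r$ and $d\le1.38^d$. Since $1.38\cdot5e\cdot17<320$, the stated bound on $S$ implies the condition on $M$. ∎

## C Proof of Theorem 4.4

Let $z$ be the empirical law of $X$. By Proposition 3.1, $f(X^{(n)},y)\to f^z(y)$, with equality for every $n$ in the cross convention. By Fatou's lemma, it suffices to bound the error of $f^z$ from below.

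**Covering the Responses.** Consider the responses on $\{\|q\|\le B\}$ generated by laws of $(K,V)\in\mathbb R^r\times\mathbb R^w$ with $\|K\|,\|V\|\le B$. Each response is a ratio of coordinates of $G(q)=\mathbb E[e^{q\cdot K}(1,V)]$. If two such functions $G$ differ uniformly by at most $\delta$, their responses differ by at most $(1+B)e^{B^2}\delta$.

Truncating the exponential at degree $m$ changes $G$ by at most
$$
(1+B)\sum_{j>m}\frac{B^{2j}}{j!}\le(1+B)e^{2B^2}2^{-m}.
$$
The truncations lie in a ball of radius $\varrho=(1+B)e^{B^2}$ in a normed space of dimension $D=(w+1)\binom{m+r}{r}$. By the volume bound, this ball splits into at most $(1+2^{m+1})^D$ sets of diameter at most $2^{1-m}\varrho$. Choose one response for each set that contains a truncation. This gives a net of accuracy
$$
\eta=4(1+B)^2e^{3B^2}2^{-m},
$$
whose log-cardinality is at most $4wm\binom{m+r}{r}$. For large $C$, we have $\eta\le(6\Lambda^4)^{-T}/10$.

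**Propagation through Layers.** Run (3.1) and (3.2), but replace each response by a net element as soon as it is computed. The resulting output $F_X$ is determined by the list of chosen elements. It therefore belongs to a deterministic class $\mathcal F$ with
$$
\log|\mathcal F|\le4Wm\binom{m+r}{r}\le10^{-5}N,
$$
again for large $C$.

Let $\Delta_t$ be the largest resulting error in a state at layer $t$, over all unit tokens and sources. Scores change by at most $2B\Lambda\Delta_t$, so the attention weights change by at most $4B\Lambda\Delta_t$ in $\ell_1$. A head output thus changes by at most
$$
4B^2\Lambda\Delta_t+\Lambda\Delta_t+\eta\le5\Lambda^3\Delta_t+\eta.
$$
Hence $\Delta_{t+1}\le5\Lambda^4\Delta_t+\Lambda\eta$. Since $\Delta_0=0$, we obtain
$$
\sup_y\|f^z(y)-F_X(y)\|\le(6\Lambda^4)^T\eta\le1/10.\tag{C.1}
$$

**A Small Class Misses the Nearest Neighbor.** Projecting the values of each $F\in\mathcal F$ onto the unit ball can only reduce its error, so in this step we assume $\|F\|\le1$.

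By symmetry, $\mathbb E[\mathtt{nn}(X,y)\mid y]=\mu y$, where $\mu=\mathbb E\max_\ell x^\ell\cdot y\ge0$. The bound $\mathbb Ee^{\lambda x^\ell\cdot y}\le e^{\lambda^2/(2d)}$ gives $\mu^2\le2\log N/d\le1/8$. Thus each fixed $F$ has mean squared error at least $7/8$.

Let $U(y)$ be the cap of measure $4/N$ centered at $y$, and define
$$
Z_F(X)=\int\|F(y)-\mathtt{nn}(X,y)\|^2\,\mathbf 1\{X\cap U(y)\ne\emptyset\}\,\omega(dy).
$$
The cap is empty with probability at most $e^{-4}$, so $\mathbb EZ_F\ge7/8-4e^{-4}$.

Replacing one point $x$ by $x'$ affects the integrand only on $U(x)\cup U(x')$. It therefore changes $Z_F$ by at most $32/N$. Lemma E.3 gives
$$
\mathbb E\min_{F\in\mathcal F}Z_F\ge\frac78-4e^{-4}-\sqrt{\frac{512\log|\mathcal F|}{N}}>0.72.
$$
By (C.1), the mean squared error of $f^z$ is at least $(\sqrt{0.72}-0.1)^2>1/2$.

**The Full-Rank Head.** Repetition does not affect $\mathtt{attn}_\beta$. All scores $x^\ell\cdot y$ are at most $1/2$, except with probability $Ne^{-d/8}\le e^{-d/16}$.

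Given that the second largest score is $\xi_0\le1/2$, the largest has density proportional to $(1-\xi^2)^{(d-3)/2}$ on $(\xi_0,1)$. This density stays within a constant factor of its maximum on an interval of length $1/d$, so it is $O(d)$. The gap between the two scores thus exceeds $d^{-2}$ with probability $1-O(1/d)$. On that event, $\mathtt{attn}_{d^3}$ puts weight at most $Ne^{-d}$ outside the nearest neighbor. ∎

## D Proof of Theorem 5.1

### D.1 Lower Bound

**An Infinitesimal Context.** Let $\mathcal J$ be the space of Taylor polynomials of degree at most $L$ at $0\in\mathbb R^d$, modulo constants. Its dimension is $\binom{L+d}{d}-1$. For a real polynomial curve $c$ with $c(0)=0$, let $\lambda_c(\varphi)$ be the coefficient of $\epsilon^L$ in $\varphi(c(\epsilon))$.

These functionals separate the points of $\mathcal J$. Indeed, if $\varphi_j$ is the homogeneous part of degree $j$, then $c(\epsilon)=(\epsilon+\dots+\epsilon^L)a$ gives
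$$
\lambda_c(\varphi)=\sum_{j=1}^L\binom{L-1}{j-1}\varphi_j(a).
$$
This vanishes for all $a\in\mathbb R^d$ only if every $\varphi_j$ vanishes.

Fix $y$. The transformer and the target have the same Taylor series in $X$ at $0$. We substitute $x^\ell=c(e^{2\pi i\ell/L}\epsilon)$ into these series and work in $\mathbb C[\epsilon]/(\epsilon^{L+1})$. Smooth maps act through their Taylor series on elements with real constant terms, and this respects composition. Summing over roots of unity gives
$$
\frac1L\sum_{\ell=1}^L\varphi(x^\ell)=\varphi(0)+\epsilon^L\lambda_c(\varphi).\tag{D.1}
$$

**What the Heads See.** Let $h_t,\bar h_t,K_s,V_s$ be the maps of §3 for $z=\delta_0$. They are smooth, and the responses are the constants $V_s(0)$. Let $\mathcal U\subset\mathcal J$ be spanned by the coordinates of
$$
(K_s-K_s(0))^\alpha\,(1,V_s)
$$
over all heads $s$ and multi-indices $|\alpha|\le L$. Then $\dim\mathcal U\le2W\binom{L+r}{r}$. Also, $\mathcal U$ contains the coordinates of $e^{q\cdot K_s}(1,V_s)$ for every $q\in\mathbb R^r$.

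Call a vector *visible* if each coordinate equals $\lambda_c(\varphi)$ for some $\varphi\in\mathcal U$ that does not depend on $c$. Real linear maps that do not depend on $c$ preserve visibility. We claim that
$$
h_t^\ell=h_t(x^\ell)+\epsilon^La_t\quad(\ell\in[L]),\qquad h_t^0=\bar h_t(y)+\epsilon^L\bar a_t\tag{D.2}
$$
for visible vectors $a_t,\bar a_t$.

This holds at $t=0$. Suppose that it holds at $t$, and let $Q$ be the query of any position for a head $s\in H_t$. Its constant term $Q_0$ is real, does not depend on $c$, and is shared by all context positions. Expand in $Q-Q_0$, which is divisible by $\epsilon$, and apply (D.1). We obtain
$$
\frac1L\sum_je^{Q\cdot K_s(x^j)}\bigl(1,V_s(x^j)\bigr)=e^{Q\cdot K_s(0)}\bigl(1,V_s(0)\bigr)+\epsilon^L\lambda_c\bigl(e^{Q_0\cdot K_s}(1,V_s)\bigr).
$$
Using the actual states from (D.2) adds $\epsilon^L$ times a fixed linear function of $a_t$. After division, the head output is $V_s(0)$ plus $\epsilon^L$ times a visible vector, which depends on $Q$ only through $Q_0$. Applying $g_t$ and $\bar g_t$ proves (D.2) at $t+1$.

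**What the Target Sees.** By (D.1), the coefficient of $\epsilon^L$ in $\mathtt{attn}_\beta(X,y)$ is $\lambda_c(xe^{\beta y\cdot x})$. By (D.2), it is visible. Since the functionals $\lambda_c$ separate points, $x_ie^{\beta y\cdot x}\in\mathcal U$ for every $i$ and every $y$ in the unit ball. Differentiating in $y$ at $0$ shows that $\mathcal U$ contains every nonconstant monomial. Hence $\mathcal U=\mathcal J$, and comparing dimensions proves the lower bound.

### D.2 Upper Bound

Write $x=(x',x'')\in\mathbb R^r\times\mathbb R^{d-r}$, and split $y$ in the same way. The first head has key zero and averages $x_i^j$ for $r<i\le d$ and $j\in[L]$. By Newton's identities, the coefficients of $\pi_i(\xi)=\prod_\ell(\xi-x_i^\ell)$ are polynomials in these averages.

The remainder of $e^{\beta y_i\xi}$ modulo $\pi_i$ has degree below $L$ and equals $e^{\beta y_i\xi}$ at each root. Its coefficients form a column of $\exp(\beta y_iC_i)$, where $C_i$ is the companion matrix of $\pi_i$. Multiplying over $i$ gives
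$$
e^{\beta y''\cdot x''}=\sum_{\alpha\in\{0,\dots,L-1\}^{d-r}}b_\alpha\,(x'')^\alpha\qquad\text{for every token }x,
$$
where the $b_\alpha$ are smooth functions of $y$ and of the output of the first head.

The second head has query $\beta y'$, key $x'$, and values $(x'')^\alpha(1,x)$ for all these $\alpha$. Combining its outputs with the coefficients $b_\alpha$ gives the denominator and numerator of $\mathtt{attn}_\beta$, both divided by $\sum_\ell e^{\beta y'\cdot(x^\ell)'}$. The resulting denominator is at least $e^{-\beta}$ on the unit ball, so the division extends to a globally smooth map. The two value dimensions are $(d-r)L$ and $(d+1)L^{d-r}$. ∎

## E Auxiliary Lemmas

**Lemma E.1 (Choquet's Theorem; Phelps, 2001).** Every point of a metrizable compact convex subset of a locally convex space is the barycenter of a probability measure concentrated on its extreme points.

**Lemma E.2 (Logarithmic Sobolev Inequality; Mueller and Weissler, 1982).** For a smooth positive probability density $p$ with respect to $\omega$,
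$$
\int\|\nabla_{\mathbb S^{d-1}}\log p\|^2\,p\,d\omega\ge2(d-1)\int p\log p\,d\omega.
$$

**Lemma E.3 (Bounded Differences; Boucheron et al., 2013).** Let $Z_1,\dots,Z_J$ be functions of $N$ independent variables. Suppose that changing one variable changes each $Z_j$ by at most $b$. Then each $Z_j-\mathbb EZ_j$ is sub-Gaussian with variance factor $Nb^2/4$, and consequently
$$
\mathbb E\max_j(\mathbb EZ_j-Z_j)\le\sqrt{Nb^2\log(J)/2}.
$$
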